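# Power System State Estimation on Near-Planar Networks: Polynomial-Time Recovery of Stably Observable States

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known guarantees for solving AC state estimation globally and efficiently require special meters, a good initial guess, or small treewidth. We replace these requirements by a stability condition that is necessary for accurate estimation. We consider n-bus networks that can be drawn with a bounded number of crossings per line. Degrees and data are bounded, meters are local, and the true state keeps a fixed margin from the operating limits. The state is *κ-observable* if its distance to any other operating state is at most κ times the distance between their measurements. For every fixed κ, a deterministic algorithm recovers every such state with error at most 4κ‖η‖+δ in O(n⁴ log(2/δ)) operations, where η is the noise. Lines may be lossy, voltage magnitudes may be unmetered, and the meter placement is arbitrary. The constant in the running time grows at least exponentially with κ. Unless NP = RP, it cannot be made polynomial in κ, and the crossing bound cannot be dropped. The proof rests on a local-to-global principle: on these networks, optimality within a ball of size-independent radius implies global optimality up to a small quadratic penalty.

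*Index Terms*—Power system state estimation, power flow analysis, observability, global optimization, Kron reduction.

## I. Introduction

Grid operators rely on power system state estimation (PSSE) to turn meter readings into bus voltages. An estimator can fail because the readings do not determine the state, or because the nonconvex fitting problem defeats the solver. This paper asks when the second kind of failure can be avoided.

### A. Related Work

*Power flow analysis.* AC feasibility is NP-hard, even on trees [2], [3]. Zhang, Madani and Lavaei [1] study how the choice of meters affects this difficulty. Given all voltage magnitudes, active flows on a spanning tree, and certain angle conditions, they design objectives that make semidefinite and second-order cone relaxations exact. For general meters, a designed relaxation recovers the states near a nominal profile [4]. The linear programs of [5] handle general polynomial constraints, but their size is exponential in the treewidth, which can be of order √n for a planar network.

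*State estimation.* The least-squares cost can have spurious local minima [6]. Semidefinite relaxations were introduced in [7], and [1] bounds the error of a penalized relaxation by a multiple of the square root of the noise. Recent spectral methods [8], [9] recover the angles without an initial guess. They need a magnitude reading at every bus and power readings in active–reactive pairs.

*Algorithms on planar graphs.* Separators and local search yield approximation schemes for many discrete problems [10], [11]. Local search also solves stable clustering instances exactly [12], and our overall strategy follows that pattern. The new obstacle is that line angles must sum to zero around every cycle, however long. A part of the network therefore cannot be corrected while the rest stays fixed.

### B. Contributions

We pursue the question of [1] for arbitrary meters. Under the boundedness and margin conditions of Assumption 1, we prove the following.

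1. On near-planar networks, every κ-observable state can be recovered in polynomial time for fixed κ. The error bound is optimal up to a factor of four (Theorem 1).
2. On these networks, nonconvexity of the fitting cost can be detected within a ball whose radius does not depend on n (Theorem 2). Such a ball can be searched in polynomial time (Theorem 3).
3. Unless NP = RP, recovery is intractable on general graphs even for constant κ, and on near-planar graphs when κ grows polynomially (Theorem 4).

The proofs borrow the circle-packing eigenvalue bound of [13], [14], the quadratic partitions of unity of the IMS localization formula [15], and the ideas of level-set slicing and Lipschitz truncation [16]. Part (i) of Theorem 4 uses the PCP theorem of [17].

### C. Notations

The symbol ‖·‖ denotes the Euclidean or operator norm. The letter C denotes constants that depend only on the parameters β and r introduced below, and its value may change from line to line. Upper bounds on running time count real arithmetic operations, square roots, and evaluations of a single cost term or its derivatives. Rounding errors are not tracked.

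## II. Preliminaries

### A. System Modeling

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a connected graph with $n\ge2$ buses and voltages $v_k=u_ke^{\mathrm j\theta_k}$. We represent the state by
$$x=\big((u_k)_{k\in\mathcal N},\ (\theta_s-\theta_t)_{(s,t)\in\mathcal L}\big),$$
which determines $v$ up to a common rotation. The angles $\theta_k$ are real numbers, so line angles sum to exactly zero around each cycle. As $u$ and $\theta$ range over $\mathbb R^n$, the vector $x$ ranges over a linear space $\mathcal U$. The readings are
$$z_j=h_j(x^\star)+\eta_j,\qquad h_j(x)=v^*M_jv,\qquad j=1,\dots,m,$$
where $x^\star$ is the true state. The Hermitian matrices $M_j$ include the meter weights.

Each coordinate $x_e$ has a compact operating interval $I_e$. The operating region is $\mathcal X=\{x\in\mathcal U: x_e\in I_e\text{ for all }e\}$. Fix a constant $\beta\ge2$. Let $I_e^\circ$ be $I_e$ shortened by $1/\beta$ at both ends, and define $\mathcal X^\circ$ accordingly.

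**Assumption 1.** Every bus has at most β lines and β meters. For a meter at bus $k$, the matrix $M_j$ is supported on $k$ and its neighbors, and $\|M_j\|\le\beta$. Moreover, $I_e\subset[-\beta,\beta]$ for all $e$, and $x^\star\in\mathcal X^\circ$.

**Assumption 2 (near-planarity).** The graph $\mathcal G$ can be drawn in the plane with at most β crossings on each line.

Assumption 1 allows any mixture of squared voltage and current magnitudes, active and reactive flows, and injections. Our algorithm does not need to be given the drawing.

### B. Stable Observability

**Definition 1.** For $\kappa\ge1$, the state $x^\star$ is *κ-observable on* $\mathcal X$ if
$$\|x-x^\star\|\le\kappa\,\|h(x)-h(x^\star)\|\qquad\forall x\in\mathcal X.\tag{1}$$

This condition is necessary for stable estimation. Suppose that some estimator, however slow, has error at most $\kappa\|\eta\|$ for all states in $\mathcal X$ and all η. The readings $(h(x)+h(x^\star))/2$ arise from both $x$ and $x^\star$, with noise of norm $\|h(x)-h(x^\star)\|/2$. The triangle inequality then gives (1).

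We require (1) only at the true state. The measurement Jacobian may be singular elsewhere, including at the flat profile.

### C. Motivating Examples

*The placement of [1].* Delete all lines outside the metered spanning tree, so that the graph is planar. The readings $u_k^2$ and
$$p_{st}=u_s^2\operatorname{Re}y_{st}-u_su_t|y_{st}|\cos(\theta_s-\theta_t-\angle y_{st})$$
can be inverted line by line. Suppose that $u_k$ and $|y_{st}|$ stay uniformly away from zero, and that $\theta_s-\theta_t-\angle y_{st}$ stays uniformly inside $(0,\pi)$. Then κ does not depend on $n$.

*A placement that cannot be inverted locally.* Identify the corresponding leaves of two complete binary trees of depth $k$, and meter the result as above. Join the two roots by an unmetered line. Its angle is the average of the angle sums along the $2^k$ root-to-root paths. The coefficients of this average have squared norm $2\sum_{i=1}^k2^{-i}<2$, so κ stays bounded. However, every cycle through this line has length $2k+1$. Stable observability therefore does not mean that each coordinate is determined by nearby meters.

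## III. Global Recovery of the State

Let $N(t)$ be the largest number of buses within graph distance $t$ of a bus. Note that $N(t)\le\beta^{t+1}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $x^\star$ be κ-observable on $\mathcal X$. Given the model, β, κ, the readings $z$ and $\delta\in(0,1)$, a deterministic algorithm returns $\hat x\in\mathcal U$ with*
$$\|\hat x-x^\star\|\le4\kappa\|\eta\|+\delta,\tag{2}$$
*whatever the noise η. It uses at most $T n^4\log(2/\delta)$ operations, where*
$$T=\exp\big((\kappa N(C\kappa^2))^C\big).$$

In particular, $T$ is bounded in terms of β and κ alone. It is at most doubly exponential in a power of κ, and it is $\exp(\kappa^{O(1)})$ when $N(t)$ grows polynomially. For $\eta=0$, the theorem solves the power flow equations to any accuracy. By Section II-B, no estimator has a uniform error constant on $\mathcal X$ below the smallest constant that satisfies (1).

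**Remark 1.** The algorithm clips the readings, so each $|\eta_j|$ in (2) may be replaced by $\min\{|\eta_j|,C\}$. Suppose that a fraction $\varpi$ of the readings is arbitrary and that the others have root-mean-square error σ. The root-mean-square state error is then at most $C\kappa(\sigma+\sqrt\varpi)+\delta$, for every $n$.

Classical observability tests examine a Jacobian and cannot detect a distant second solution. The global condition (1) can also be tested, up to a gap.

**Corollary 1.** *Under Assumptions 1 and 2, there is a test that takes κ and $y\in\mathcal X^\circ$ and uses at most $Tn^3$ operations. It accepts if $y$ is κ-observable on $\mathcal X$, and it rejects if $y$ is not $2\kappa$-observable on $\mathcal X^\circ$.*

Both results are proved in Appendix E, using the tools of the next section.

## IV. From Local to Global Optimality

### A. A Size-Independent Radius

Attach a new leaf $k'$ to each bus $k$, and regard $u_k$ as the potential difference across $(k',k)$. The resulting graph $G=(V,E)$ has degree at most $\Delta=\beta+1$ and still satisfies Assumption 2. If $(B\phi)_{(s,t)}=\phi_s-\phi_t$ is its incidence map, then $\mathcal U$ is the range of $B$. Throughout this section, $G$ is such a graph.

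**Definition 2.** Let $F(x)=\sum_af_a(x_a)$, where $x_a$ is the restriction of $x\in\mathbb R^E$ to a set $E_a\subset E$. The function $F$ is *admissible*, with integer parameter $r\ge1$, if:

1. Each $E_a$ is a nonempty connected set of at most $r$ edges, and each edge belongs to at most $r$ of the sets.
2. Each $f_a$ is $C^2$, and its Hessian has norm at most 1 and is 1-Lipschitz.
3. For each $a$, either $\|\nabla f_a\|\le1$ everywhere, or $|E_a|=1$ and $f_a$ is convex.

Write
$$D_x(d)=F(x+d)-F(x)-\langle\nabla F(x),d\rangle.$$

**Theorem 2.** *Let $F$ be admissible, $x\in\mathcal U$, $\varepsilon\in(0,1/2]$ and $R=\sqrt\Delta\,\varepsilon^{-8}$. If*
$$D_x(d)\ge-\varepsilon\|d\|^2\quad\text{for all }d\in\mathcal U\text{ with }\|d\|\le R,\tag{3}$$
*then $D_x(d)\ge-C_0\varepsilon\|d\|^2$ for all $d\in\mathcal U$. The constant $C_0\ge1$ depends only on β and $r$.*

Thus a point $x$ that minimizes $F$ within distance $R$ of itself minimizes $F+C_0\varepsilon\|\cdot-x\|^2$ over all of $\mathcal U$. The operating region can have diameter of order √n, whereas $R$ does not depend on $n$. The proof is in Appendix B. Near-planarity enters only through the next lemma, which is proved in Appendix A.

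**Lemma 1.** *For every $S\subset V$ and $b\ge1$, there are a partition $S=S_1\cup\dots\cup S_p$ with $|S_i|\le b$ and a map $\chi=(\chi_0,\dots,\chi_p):V\to\mathbb R^{p+1}$ such that $\|\chi\|=1$ at every vertex, $\chi_i=1$ on $S_i$ for $i\ge1$, and*
$$\mathcal E(\chi):=\sum_{(s,t)\in E}\|\chi(s)-\chi(t)\|^2\le C|S|/\sqrt b.$$

The bound depends on $|S|$ and not on $n$. This is what lets the method continue when only a few errors remain.

### B. A Descent Step That Sees Distant Minima

Let Π be the orthogonal projection onto $\mathcal U$. Our iteration tries a gradient step, a negative-curvature step, and the solutions of regularized Newton systems with sparse right-hand sides. It keeps the best of them.

**Theorem 3.** *Let $F$ be admissible, $x\in\mathcal U$, $g=\Pi\nabla F(x)$ and $\varepsilon\in(0,1/2]$. In $\exp(\varepsilon^{-C})n^3$ operations one can compute $x^+\in\mathcal U$ with $F(x^+)\le F(x)-\|g\|^2/(2r)$, such that at least one of the following holds:*

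*(a) $F(x^+)\le F(x)-\varepsilon^{C_1}$, where $C_1$ depends only on β and $r$;*

*(b) $D_x(d)\ge-\varepsilon\|d\|^2$ for all $d\in\mathcal U$.*

The proof is in Appendix C.

**Corollary 2.** *Let $F\ge0$ be admissible, and iterate $x\mapsto x^+$ from a point where $F\le Cn$.*

*(i) Within $\varepsilon^{-C}n$ iterations, one finds $\hat x$ with $F(\hat x)\le F(y)+2\varepsilon\|y-\hat x\|^2+\varepsilon$ for all $y\in\mathcal U$.*

*(ii) Suppose that for some $y\in\mathcal U$, $\Gamma\ge1$ and $\nu\ge0$,*
$$\|x-y\|^2\le\Gamma\,\big(F(x)-F(y)+\nu\big)\qquad\forall x\in\mathcal U.\tag{4}$$
*Take $\varepsilon=1/(4\Gamma)$ and $\delta\in(0,1)$. Then $F\le F(y)+\nu+\delta$ after $\varepsilon^{-C}n\log(2/\delta)$ iterations.*

*Proof.* Whenever (b) holds, every $y\in\mathcal U$ satisfies
$$F(x)-F(y)\le\|g\|\|x-y\|+\varepsilon\|x-y\|^2\le\frac{\|g\|^2}{4\varepsilon}+2\varepsilon\|x-y\|^2.\tag{5}$$
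For (i), stop at the first $x$ whose step gains less than $\min\{\varepsilon^{C_1},2\varepsilon^2/r\}$. There (b) holds and $\|g\|^2\le4\varepsilon^2$.

For (ii), inequalities (4) and (5) give $F(x)-F(y)-\nu\le\|g\|^2/(2\varepsilon)$. While this excess is positive, each step of type (b) multiplies it by at most $1-\varepsilon/r$. No step increases $F$, and there are at most $Cn\varepsilon^{-C_1}$ steps of type (a). ∎

With $\nu=0$, part (ii) finds the global minimizer of any nonnegative admissible cost that has quadratic growth.

### C. Design of the Objective Function

Fix a smooth bounded function $\operatorname{sat}$ with bounded derivatives, such that $\operatorname{sat}(t)=t$ on $[-\beta,\beta]$ and $|\operatorname{sat}(t)|\le|t|$ everywhere. Replace $u_k$ by $\operatorname{sat}(u_k)$ in $h$. This changes nothing on $\mathcal X$, and it bounds each $h_j$ and its first three derivatives by a constant. Enforce the limits through
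$$P(x)=\sum_e\frac{t_e^3}{1+t_e},\qquad t_e=\operatorname{dist}(x_e,I_e^\circ).$$
Each summand is convex and $C^2$ in $x_e$, with a second derivative that is at most 2 and 6-Lipschitz.

**Lemma 2.** *There is a weight $W=C\kappa^4N(C\kappa^2)\ge1$ with the following property. If Assumption 1 holds and $x^\star$ is κ-observable on $\mathcal X$, then*
$$\|x-x^\star\|^2\le2\kappa^2\big(\|h(x)-h(x^\star)\|^2+WP(x)\big)\qquad\forall x\in\mathcal U.$$

The proof is in Appendix D. The estimator of Theorem 1 applies Corollary 2(ii) to a multiple of
$$J(x)=\|h(x)-z\|^2+WP(x).\tag{6}$$

## V. Limits of Efficient Recovery

**Theorem 4.** *There are absolute constants β and $\kappa_0$ for which the following holds. Consider noiseless instances that satisfy Assumption 1, with lossless lines and all voltage magnitudes metered. The task is to find every coordinate of $x^\star$ to within $1/4$. Unless NP = RP:*

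*(i) without Assumption 2, no polynomial-time algorithm solves all $\kappa_0$-observable instances;*

*(ii) with Assumption 2, no algorithm solves all κ-observable instances in time polynomial in $n$ and κ, even if $N(t)\le\beta t^2$ for $t\ge1$.*

*Moreover, a running time of $\exp(\kappa^{o(1)})n^{O(1)}$ in the setting of (ii) would give a randomized algorithm of running time $\exp(L^{o(1)})$ for SAT instances of length $L$.*

The proof is in Appendix F. It exploits the sign ambiguity of reactive flows, whose unsuitability for convex recovery is discussed in [1, Sec. III-A].

## VI. Conclusions

For near-planar networks with bounded data, the cost of recovering a state with a fixed operating margin is polynomial in the network size once its conditioning is fixed. This holds for every placement of local meters. On general graphs it fails unless NP = RP.

This is a complexity result, and its constants are too large for direct use. The methods of [1] and [9] are much faster where they apply. They also allow κ to grow with $n$, as it does on a path with nodal meters only. Our estimator is iterative, and we do not know whether a single moment relaxation of bounded order is exact under the hypotheses of Theorem 1.

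## Appendix

### A. Proof of Lemma 1

We use the following bound [13], [14]. In a connected planar graph of maximum degree $\Delta'$, every set $U$ of at least two vertices admits a function ψ on the vertices with
$$\sum_{t\in U}\psi_t=0,\qquad\sum_{t\in U}\psi_t^2=1,\qquad\|B\psi\|^2\le8\Delta'/|U|.\tag{7}$$
For $|U|\le4$, a centered and scaled vertex indicator suffices. For larger $U$, one represents the graph by touching caps on the unit sphere, normalized so that the centers of the caps of $U$ have centroid zero. The area of the sphere bounds the total squared edge length by $8\Delta'$, and one of the three coordinates gives (7).

For our graph $G$, place a vertex at each crossing and subdivide the arcs to obtain a simple planar graph of bounded degree. The edges of $G$ become edge-disjoint paths of bounded length. By Cauchy–Schwarz, (7) holds in $G$ with $C$ in place of $8\Delta'$.

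If $S$ is empty, take $\chi_0=1$. Otherwise, consider the Kron reduction of $G$ onto $S$, which is the Schur complement of its Laplacian [19]. It has weights $w_{st}\ge0$, weighted degrees at most Δ, and
$$\sum_{\{s,t\}\subset S}w_{st}(\varphi_s-\varphi_t)^2=\min\{\|B\psi\|^2:\psi|_S=\varphi\}.\tag{8}$$
By (7) and (8), the weighted subgraph induced on any $U\subset S$ with $|U|\ge2$ has second Laplacian eigenvalue $\lambda_2\le C/|U|$. Cheeger's inequality gives a nonempty $U'\subset U$ with $|U'|\le|U|/2$ and
$$w(U',U\setminus U')\le\sqrt{2\Delta\lambda_2}\,|U'|\le C|U'|/\sqrt{|U|}.$$

Starting from $S$, split every part larger than $b$ in this way. Charge each cut equally to the vertices on its smaller side. Between two charges to a vertex, the size of its part at least halves. Each vertex therefore pays at most $C/\sqrt b$ in total. Hence the weight between the final parts $S_1,\dots,S_p$ is at most $C|S|/\sqrt b$.

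Let $\psi_i$ attain the minimum in (8) for the indicator of $S_i$. Then $\sum_i\|B\psi_i\|^2$ is twice that weight. Put $\psi=(\psi_1,\dots,\psi_p)$ and define, at each vertex,
$$\chi=\frac{(1-\|\psi\|^2,\ 2\psi)}{1+\|\psi\|^2}.$$
This inverse stereographic projection is 2-Lipschitz and takes values in the unit sphere. It sends the $i$-th coordinate vector $e_i$ to $(0,e_i)$, so χ has the stated properties. ∎

### B. Proof of Theorem 2

Fix $x$ and write $D_x(d)=D(d)=\sum_aD_a(d_a)$, where
$$D_a(w)=f_a(x_a+w)-f_a(x_a)-\langle\nabla f_a(x_a),w\rangle=\tfrac12w^\top\nabla^2f_a(x_a)w+\rho_a(w).$$
Taylor's theorem gives
$$\|\nabla D_a(w)\|\le\|w\|,\quad|\rho_a(w)|\le\min\{\|w\|^2,\|w\|^3/6\},\quad\|\nabla\rho_a(w)\|\le\|w\|^2/2.\tag{9}$$
We repeatedly use $\sum_a\|d_a\|^2\le r\|d\|^2$.

Given $d=B\phi$ and $M\ge1$, choose ξ uniformly in $[0,M)$ and define the *slices*
$$\phi^j=\min\{\max\{\phi-\xi-jM,0\},M\},\qquad d^j=B\phi^j,\qquad j\in\mathbb Z.$$
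Only finitely many $d^j$ are nonzero. On each edge $e$, the nonzero numbers $d^j_e$ have the sign of $d_e$, and they sum to $d_e$. In particular, $\sum_j\|d^j\|^2\le\|d\|^2$.

**Lemma 3.** *For admissible $F$, we have $\mathbb E\sum_jD(d^j)\le D(d)+4r^2\|d\|^2/M$.*

*Proof.* For a convex single-edge term, $D_a(tw)\le tD_a(w)$ when $0\le t\le1$. Hence $\sum_jD_a(d^j_a)\le D_a(d_a)$.

For any other term, $|D_a(w)|\le2\|w\|_1$. Since $E_a$ is connected, the values of φ on its vertices lie in an interval of length $\|d_a\|_1$. This interval contains a level $\xi+jM$ with probability at most $\|d_a\|_1/M$. If it contains none, then one slice equals $d$ on $E_a$ and the others vanish there. In every case,
$$\Big|\sum_jD_a(d_a^j)-D_a(d_a)\Big|\le4\|d_a\|_1.$$
The expected discrepancy is therefore at most $4\|d_a\|_1^2/M\le4r\|d_a\|^2/M$. Sum over $a$. ∎

Now assume (3). Set $M=1/\varepsilon$ and $b=\varepsilon^{-12}$, so that $\Delta bM^2\le\varepsilon R^2$.

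*Step 1: Directions with few large entries.* Let $y=p+q\in\mathcal U$, where $\|p\|_\infty\le M$ and at most $\Delta b$ entries of $p$ exceed ε in absolute value. The vectors $p$ and $q$ need not lie in $\mathcal U$. We claim that
$$D(y)\ge-C\varepsilon\|y\|^2-C\|q\|^2.\tag{10}$$
For $\|y\|\le R$, this follows from (3). Otherwise, move the large entries of $p$ into $q$. This gives $y=p'+q'$ with $\|p'\|_\infty\le\varepsilon$ and
$$\|q'\|^2\le2\|q\|^2+2\Delta bM^2\le2\|q\|^2+2\varepsilon\|y\|^2.$$
Applying (3) to $ty$ and letting $t\to0$ shows that $\frac12y^\top\nabla^2F(x)y\ge-\varepsilon\|y\|^2$.

It remains to bound the remainders. If $\|y_a\|\le2\sqrt r\,\varepsilon$, then $|\rho_a(y_a)|\le C\varepsilon\|y_a\|^2$ by (9). Otherwise $\|y_a\|\le2\|q'_a\|$, so $|\rho_a(y_a)|\le4\|q'_a\|^2$. Summation proves (10).

*Step 2: Bounded potentials.* Let $d=B\phi$ with $0\le\phi\le M$. Call an edge *heavy* if $|d_e|>\varepsilon$. The set $S$ of endpoints of heavy edges satisfies $|S|\le2\|d\|^2/\varepsilon^2$. Lemma 1 therefore provides χ with
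$$M^2\mathcal E(\chi)\le C\varepsilon^2\|d\|^2.\tag{11}$$
Put $y^i=B(\chi_i\phi)\in\mathcal U$. On an edge $e=(s,t)$,
$$y^i_e=p^i_e+q^i_e,\qquad p^i_e=\chi_i(s)d_e,\qquad q^i_e=(\chi_i(s)-\chi_i(t))\phi_t.$$
We have $\|p^i\|_\infty\le M$, $\sum_i\|p^i\|^2=\|d\|^2$ and $\sum_i\|q^i\|^2\le M^2\mathcal E(\chi)$. If $|p^i_e|>\varepsilon$, then $e$ is heavy, $i\ge1$ and $s\in S_i$. This happens on at most $\Delta b$ edges for each $i$. Hence (10) and (11) give
$$\sum_iD(y^i)\ge-C\varepsilon\|d\|^2.\tag{12}$$

We next compare this sum with $D(d)$. For each $a$, choose a vertex $o_a$ of $E_a$, taking $o_a\in S$ if $E_a$ contains a heavy edge. Set $c_{ai}=\chi_i(o_a)$ and $w^i_a=y^i_a-c_{ai}d_a$. The entry of $w^i_a$ on $e=(s,t)$ is
$$(\chi_i(s)-\chi_i(o_a))d_e+q^i_e.$$
A path of at most $r$ edges of $E_a$ joins $s$ to $o_a$. It follows that
$$\sum_{a,i}\|w^i_a\|^2\le CM^2\mathcal E(\chi)\le C\varepsilon^2\|d\|^2.$$
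By (9), Cauchy–Schwarz and $\sum_ic_{ai}^2=1$,
$$\sum_{a,i}|D_a(y_a^i)-D_a(c_{ai}d_a)|\le\sum_{a,i}\big(|c_{ai}|\|d_a\|+\|w^i_a\|\big)\|w^i_a\|\le C\varepsilon\|d\|^2.\tag{13}$$

If $E_a$ contains a heavy edge, then $(c_{ai})_i$ is a coordinate vector, so $\sum_iD_a(c_{ai}d_a)=D_a(d_a)$. Otherwise $\|d_a\|\le\sqrt r\,\varepsilon$. The quadratic parts of these two expressions still agree, because $\sum_ic_{ai}^2=1$. Their remainders differ by at most $\|d_a\|^3/3\le C\varepsilon\|d_a\|^2$. Together with (12) and (13), this proves $D(d)\ge-C\varepsilon\|d\|^2$.

*Step 3: General directions.* For any $d\in\mathcal U$, Step 2 applies to every slice. Lemma 3 gives
$$D(d)\ge-C\varepsilon\,\mathbb E\sum_j\|d^j\|^2-4r^2\varepsilon\|d\|^2\ge-C_0\varepsilon\|d\|^2.\qquad∎$$

### C. Proof of Theorem 3

It suffices to prove the theorem with $C_0\varepsilon$ in place of ε in (b), and then rescale ε. Call a quantity *moderate* if it lies between $\varepsilon^C$ and $\varepsilon^{-C}$. Put
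$$H=\Pi\nabla^2F(x)\Pi,\qquad A=H+\varepsilon I,\qquad\rho(d)=\sum_a\rho_a(d_a).$$
Then $\|\nabla^2F\|\le r$ and $|\rho(d)|\le r\|d\|^3/6$. We construct a list of candidates $d\in\mathcal U$ and let $x^+$ be the best point $x+d$. The list always contains $-g/r$, which gains at least $\|g\|^2/(2r)$.

*Negative curvature.* If $H+\frac\varepsilon2I$ is not positive semidefinite, symmetric Gaussian elimination and projection give a unit vector $w\in\mathcal U$ with $w^\top Hw\le-\varepsilon/2$. Add the candidates $\pm tw$, where $t=\varepsilon/(2r)$. Since
$$D(\pm tw)\le-\varepsilon t^2/4+rt^3/6=-\varepsilon t^2/6,$$
one of the two signs yields (a).

*Sparse right-hand sides.* From now on, assume $A\succeq\frac\varepsilon2I$. For $\mu\ge0$, the matrix $K_\mu=(A+\mu I)^{-1}\Pi$ is symmetric, has range $\mathcal U$, and has norm at most $2/\varepsilon$. Denote its columns by $k^i$, $i\in E$. Set $\Lambda=r^2R^2$. A moderate integer ℓ and a moderate $\zeta\in(0,1)$ are chosen below.

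For each μ, define an *interaction graph* on $E$. Join distinct $i$ and $j$ if $|(k^i)^\top Ak^j|>\zeta$, or if $\min\{\|k^i_a\|,\|k^j_a\|\}>\zeta$ for some $a$. We have
$$\sum_j\big((k^i)^\top Ak^j\big)^2\le\|K_\mu AK_\mu\|^2,\qquad\sum_a\|k^i_a\|^2\le r\|K_\mu\|^2,\qquad\sum_j\|k^j_a\|^2\le r\|K_\mu\|^2.$$
Hence the degrees of this graph are bounded by a moderate number $q$.

For each $\mu\in\{0,1/\ell,\dots,r\}$, add all candidates $K_\mu\lambda$ such that

- λ is supported on a connected set of at most ℓ vertices of the interaction graph, and
- the entries of λ lie in $\ell^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$.

Each such set is covered by a walk of length at most $2\ell$, so there are at most $|E|(q+1)^{2\ell}$ sets. The list thus has at most $\exp(\varepsilon^{-C})n$ entries. It can be built and evaluated in $\exp(\varepsilon^{-C})n^3$ operations.

Suppose that (b) fails. We show in three steps that (a) holds.

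*Step 1: A right-hand side of bounded $\ell_1$ norm.* Theorem 2 gives $d_0\in\mathcal U$ with $\|d_0\|\le R$ and $D(d_0)<-\varepsilon\|d_0\|^2$. On the other hand,
$$D(d_0)\ge-\varepsilon\|d_0\|^2/4-r\|d_0\|^3/6,$$
so $\|d_0\|\ge2\varepsilon/r$. On $\mathcal U$, define
$$\Psi(d)=D(d)+\tfrac\varepsilon2\|d\|^2=\tfrac12d^\top Ad+\rho(d).$$
Then $\Psi(d_0)\le-\gamma$, where $\gamma=\varepsilon^3/r^2$.

Let $d$ minimize Ψ on the ball of radius $R$ in $\mathcal U$. It is nonzero, and for some multiplier $\mu\ge0$,
$$(A+\mu I)d=-\Pi\nabla\rho(d).$$
Pairing this with $d$ gives $\mu\|d\|^2\le-\langle\nabla D(d),d\rangle\le r\|d\|^2$, so $\mu\le r$. Thus $d=K_\mu\lambda$ with $\lambda=-\nabla\rho(d)$. By (9),
$$\|\lambda\|_1\le\sum_a\sqrt r\,\|d_a\|^2/2\le\Lambda.$$

*Step 2: Sparsification.* Keep the ℓ entries of λ of largest magnitude, and round them toward zero to multiples of $1/\ell$. This moves λ by at most $(\Lambda+1)/\sqrt\ell$ and preserves $\|\lambda\|_1\le\Lambda$. Round μ down to its grid as well.

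The map $(\mu,\lambda)\mapsto\Psi(K_\mu\lambda)$ has a moderate Lipschitz bound on $[0,r]\times\{\|\lambda\|\le\Lambda\}$. Indeed, $\|K_\mu-K_{\mu'}\|\le4|\mu-\mu'|/\varepsilon^2$ and $\|\nabla\Psi(d)\|\le(r+1)\|d\|$. For a sufficiently large moderate ℓ, the rounded pair therefore satisfies $\Psi(K_\mu\lambda)\le-\gamma/2$. Redefine $d=K_\mu\lambda$ using this pair.

*Step 3: One component suffices.* The support of λ has at most ℓ components in the interaction graph. For each component $c$, let $d^c=\sum_{i\in c}\lambda_ik^i$. Each $d^c$ is a candidate, and
$$\Big|d^\top Ad-\sum_c(d^c)^\top Ad^c\Big|\le\zeta\Lambda^2.$$
For fixed $a$, all indices of the support with $\|k^i_a\|>\zeta$ lie in a single component $c(a)$. Hence $\sum_{c\ne c(a)}\|d^c_a\|\le\zeta\Lambda$. Put $\omega_a=\sum_i|\lambda_i|\|k^i_a\|$, which bounds $\|d_a\|$ and every $\|d^c_a\|$. By (9) and Minkowski's inequality,
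$$\Big|\rho_a(d_a)-\sum_c\rho_a(d^c_a)\Big|\le\zeta\Lambda\omega_a^2,\qquad\sum_a\omega_a^2\le r(2\Lambda/\varepsilon)^2.$$
A sufficiently small moderate ζ therefore gives $\sum_c\Psi(d^c)\le-\gamma/4$. Some component then has $\Psi(d^c)\le-\gamma/(4\ell)$, and
$$F(x+d^c)-F(x)=\Psi(d^c)+\langle g,d^c\rangle-\tfrac\varepsilon2\|d^c\|^2\le-\frac\gamma{4\ell}+\frac{\|g\|^2}{2\varepsilon}.$$
If $\|g\|^2\le\varepsilon\gamma/(4\ell)$, this candidate gains at least $\gamma/(8\ell)$. Otherwise, the gradient step gains at least $\varepsilon\gamma/(8r\ell)$. Both amounts are moderate, which proves (a). ∎

### D. Proof of Lemma 2

Write $x-x^\star=d=B\phi$ and $\Phi(d)=\|h(x^\star+d)-h(x^\star)\|^2$. A meter at bus $k$ depends only on the lines at $k$ and on the leaf edges at $k$ and its neighbors. These edges form a connected set of bounded size, and each edge lies in boundedly many such sets. Hence $h$ is $C$-Lipschitz and $\Phi/C$ is admissible, with $r$ depending only on β. Also, Φ and its gradient vanish at zero.

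Let $Z=\{e:x_e\notin I_e\}$. On $Z$ we have $t_e\ge1/\beta$ and $|d_e|\le2\beta+t_e$. Therefore
$$\sum_{e\in Z}(1+d_e^2)\le CP(x).$$
Slice φ with a height $M\ge2\beta$. An edge outside $Z$ has $|d_e|\le2\beta$, so it lies within one slice with probability at least $1-2\beta/M$. This fact and Lemma 3 give
$$\mathbb E\sum_j\|d^j\|^2\ge\Big(1-\frac{2\beta}M\Big)\|d\|^2-CP(x),\qquad\mathbb E\sum_j\Phi(d^j)\le\Phi(d)+\frac CM\|d\|^2.\tag{14}$$

Let $Z_j=\{e\in Z:d^j_e\ne0\}$. Then $\sum_j|Z_j|\le\sum_{e\in Z}(2+|d_e|)\le CP(x)$. Define
$$\tilde\phi^j=\min\{\phi^j,\ \operatorname{dist}(\cdot,Z_j)/\beta\},\qquad\tilde d^j=B\tilde\phi^j,$$
where the distance is the graph distance to the endpoints of $Z_j$. If $Z_j$ is empty, set $\tilde\phi^j=\phi^j$.

We claim that $x^\star+\tilde d^j\in\mathcal X$. On $Z_j$, we have $\tilde d^j_e=0$. On any other edge, $\tilde d_e^j$ lies between $d^j_e$ and a number in $[-1/\beta,1/\beta]$, because an increment of a minimum lies between the increments of the two functions. Adding either of these two numbers to $x^\star_e$ gives a point of $I_e$. For the second, this follows from $x^\star\in\mathcal X^\circ$. The first is zero if $e\in Z\setminus Z_j$, and lies between $0$ and $d_e$ if $e\notin Z$. This proves the claim.

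The two potentials differ by at most $M$, and only within distance $\beta M$ of $Z_j$. Consequently,
$$\|\tilde d^j-d^j\|^2\le CM^2N(\beta M)|Z_j|.$$
Applying (1) to $x^\star+\tilde d^j$ gives $\|d^j\|\le\kappa\Phi(d^j)^{1/2}+C\kappa\|\tilde d^j-d^j\|$. Hence
$$\|d^j\|^2\le\tfrac32\kappa^2\big(\Phi(d^j)+CM^2N(\beta M)|Z_j|\big).$$
Sum over $j$, take expectations, and use (14):
$$(1-C\kappa^2/M)\|d\|^2\le\tfrac32\kappa^2\big(\Phi(d)+CM^2N(\beta M)P(x)\big).$$
Choose $M$ to be a constant multiple of $\kappa^2$ for which the factor on the left is at least $3/4$. ∎

### E. Proofs of Theorem 1 and Corollary 1

Clip each $z_j$ to a fixed interval $[-C,C]$ that contains the range of $h_j$. This does not increase $|\eta_j|$. For a suitable constant $C_2\ge1$, the function $F=J/(C_2W)$ from (6) is then nonnegative and admissible, and $F(0)\le Cn$. Since $J(x^\star)=\|\eta\|^2$, Lemma 2 gives
$$\|x-x^\star\|^2\le4\kappa^2\big(J(x)+\|\eta\|^2\big)=4\kappa^2\big(J(x)-J(x^\star)+2\|\eta\|^2\big).\tag{15}$$
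This is (4) with $y=x^\star$, $\Gamma=4\kappa^2C_2W$ and $\nu=2\|\eta\|^2/(C_2W)$. The iteration does not need to know ν. Corollary 2(ii), with accuracy $\delta^2/\Gamma$, yields
$$J(\hat x)\le3\|\eta\|^2+\delta^2/(4\kappa^2).$$
By (15), $\|\hat x-x^\star\|^2\le16\kappa^2\|\eta\|^2+\delta^2$, which implies (2). The operation count follows from Theorem 3, Corollary 2 and the value of $W$. ∎

For Corollary 1, let $\varphi(t)=4\operatorname{sat}(t/2)^2$. Then $\varphi(t)\le t^2$, with equality for $|t|\le2\beta$. After enlarging $C_2$, the function
$$\tilde F(x)=\frac1{C_2W}\Big(\|h(x)-h(y)\|^2+WP(x)-\frac1{2\kappa^2}\sum_e\varphi(x_e-y_e)\Big)$$
is admissible. Its value and gradient vanish at $y$. Take one step of Theorem 3 from $y$ with $\varepsilon=1/(4\kappa^2C_2W)$, and accept exactly when (a) fails.

If $y$ is κ-observable on $\mathcal X$, then $\tilde F\ge0$ by Lemma 2, so the test accepts. Conversely, acceptance implies (b). For $x\in\mathcal X^\circ$, this reads $\|h(x)-h(y)\|^2\ge\|x-y\|^2/(4\kappa^2)$. ∎

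### F. Proof of Theorem 4

Consider equations $\sum_ib_{ci}\sigma_i=t_c$ in variables $\sigma_i\in\{\pm1\}$. Their nonzero coefficients are bounded positive integers, and their variable–equation incidence graph has bounded degree. For $\tau\ge1$, call the system *τ-stable* if it has a solution $\sigma^\star$ and every assignment that violates $k$ equations is within Hamming distance $\tau k$ of $\sigma^\star$. Connected components inherit this property and can be treated separately.

*From equations to networks.* Let $\alpha=\arcsin(7/25)\in(1/4,1/3)$, whose sine and cosine are rational. Lines are lossless and have unit susceptance unless stated otherwise.

- For each variable, join two new buses $w_i$ and $g_i$. The reactive flow from $w_i$ reads $1-\cos\alpha$.
- For each equation, create a bus $c$. Its active injection reads $-t_c\sin\alpha$.
- If $b_{ci}>0$, add a line $(c,g_i)$ whose active flow reads zero, and an unmetered line $(c,w_i)$ of susceptance $b_{ci}$.

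Every squared magnitude reads 1. The operating intervals are $[0.9,1.1]$ for magnitudes and $[-1/2,1/2]$ for line angles.

Let $x(\sigma)$ have unit magnitudes, $\theta_{w_i}=\sigma_i\alpha$, and all other angles zero. It matches every reading except the injections of the violated equations. Each of those is off by at least $\sin\alpha$.

Given $x\in\mathcal X$, let $\sigma_i$ be the sign of $\theta_{w_i}-\theta_{g_i}$, with ties broken arbitrarily. On $[-1/2,1/2]$ we have
$$|t|\le C|\sin t|,\qquad\big||t|-\alpha\big|\le C|\cos t-\cos\alpha|.$$
The angle of $(c,w_i)$ is determined by the triangle $c,g_i,w_i$. Hence every coordinate of $x-x(\sigma)$ is bounded by a constant times a sum of nearby absolute residuals. Since degrees are bounded, $\|x-x(\sigma)\|\le C\|h(x)-z\|$.

Because $h$ is Lipschitz, σ violates at most $C\|h(x)-z\|^2$ equations. For a τ-stable system, it follows that $x(\sigma^\star)$ is $C\sqrt\tau$-observable. Any estimate that is within $1/4$ in each coordinate reveals $\sigma^\star$.

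*From formulas to equations.* Take a CNF formula with at most $Q$ literals per clause. For each 0/1 variable $y$, introduce $\bar y$ and the equation $y+\bar y=1$. For each clause, introduce new bits $s_0,\dots,s_{Q-1}$ and the equation
$$(\text{sum of its literals})+\sum_{i=0}^{Q-1}2^is_i=2^Q.$$
Such bits exist exactly when the clause is satisfied, and they are then unique. Finally, change from 0/1 to ±1 variables.

*Part (i).* We use the following statement, posed as Hypothesis 1 in [12] and proved by Paradise [17]. There is a randomized polynomial-time reduction from SAT to CNF formulas of bounded clause width and bounded variable occurrence. It preserves unsatisfiability. On a satisfiable input, with inverse-polynomial probability, the output has a unique satisfying assignment, and every assignment at Hamming distance $k$ from it violates $\Omega(k)$ clauses.

In the latter case, our equations are $O(1)$-stable. To see this, suppose that $k$ equations are violated. By bounded occurrence, the original variables violate $O(k)$ clauses, so $O(k)$ of them are wrong. A new bit can be wrong only if its defining equation is violated or contains a wrong input. Thus $O(k)$ bits are wrong in total.

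The resulting networks satisfy Assumption 1 with absolute constants β and $\kappa_0$. Run the proposed estimator within its time bound, check the decoded assignment, and repeat the reduction polynomially many times. This places SAT in RP.

*Part (ii).* By [18], SAT reduces in the same randomized sense to finding the solution of a uniquely satisfiable 3CNF formula. Convert such a formula into equations. A variable can be copied by the pair of equations $\sigma+\sigma'=0$ and $\sigma'+\sigma''=0$. Chains of copies reduce the incidence graph to bounded degree and preserve uniqueness. Let $L$ be its number of edges, which is polynomial in the input length.

Draw this graph with straight segments in general position. Replace every incidence by a chain of $L$ copies along its segment, placed so that each new edge has at most one crossing. The new graph has $O(L^2)$ vertices. A ball of radius $1\le t<L$ contains at most one original vertex, and so has $O(t)$ vertices. Hence all balls of radius $t\ge1$ have $O(t^2)$ vertices.

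Place $w_i$ and $g_i$ beside their variable vertex, and route the lines along the incidences. The network then satisfies Assumption 2 and $N(t)=O(t^2)$. A uniquely solvable system with $O(L^2)$ variables is $O(L^2)$-stable. Therefore $\kappa=O(L)$ and $n=O(L^2)$, which gives (ii) and the final assertion. ∎
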